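# Order-Sharp Acceleration Limits of a Nonlinear Observer for Inertial Navigation using Ultra-wideband and IMU Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-cost navigation observers read the accelerometer as a gravity sensor and neglect the vehicle's acceleration. This paper determines how far that idealization can be relaxed for the Ultra-wideband (UWB) and Inertial Measurement Unit (IMU) observer of Hashim et al. The sensors are noise-free, the magnetic field is neither vertical nor horizontal, and the acceleration is at most $\varepsilon g$, with $\varepsilon$ at most half the cosine of the magnetic dip. Let $k,\gamma$ be the attitude and gyro-bias gains, let $W$ bound the angular speed, and put $\Lambda=k+\sqrt\gamma+W$. After exact initialization, the worst attitude error is of order $\min\{1,\varepsilon\Lambda^2/(k^2+k\sqrt\gamma)\}$, and the smallest $\varepsilon$ that can drive the bias estimate to infinity is of order $k/\Lambda$, when this lies in the permitted range. The upper and lower bounds match up to factors depending only on the dip. Convergence from almost every initial condition survives bounded rotation and an acceleration below a small multiple of $t^{-1/2}$. For every slower power and all gains, it can fail on an open set, even for a non-rotating vehicle that comes to rest.

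**Index Terms.** Ultra-wideband, inertial measurement unit, complementary filter, gyro bias, robustness, lower bounds.

## I. Introduction

Fusing UWB with an IMU lets small vehicles navigate without satellites. Hashim, Eltoukhy, Vamvoudakis, and Abouheaf [1] proposed an observer on $\mathbb{SE}_2(3)$ for this task and stated exponential convergence from almost any initial condition. Its attitude part is the explicit complementary filter with bias estimation of Mahony, Hamel, and Pflimlin [2]. The analysis in [1] treats the normalized accelerometer reading as the exact vertical, because the acceleration is much smaller than gravity. The stochastic version [3] makes the same approximation. Neither says how small the acceleration must be.

One line of work avoids the approximation by feeding velocity or position into the attitude loop [4], [5]. Another studies robustness of the filter itself. Without the bias integrator, the filter is almost globally input-to-state stable for small disturbances [6], [7], although a vanishing gyro disturbance can keep a particular solution from converging [8]. The general robustness theorem of Angeli and Praly [9] assumes ultimate boundedness. That hypothesis is automatic on $\mathbb{SO}(3)$, but we show that it fails once the integrator is added. To our knowledge, matching bounds on the acceleration tolerated by the filter with bias estimation have not been given.

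*Contributions.* Under Assumption 1 below, and for all positive gains, we prove three results.

1. The worst attitude error after exact initialization is determined up to constants. Until it saturates, it grows with the square of the permitted angular speed (Theorem 1).
2. The acceleration needed to make the bias estimate diverge is determined up to constants. Above the threshold for exact initialization, a single motion in a bounded region makes the estimate unbounded from almost every initial condition (Theorem 2).
3. The critical decay exponent for almost global convergence is exactly $1/2$ (Theorem 3). In particular, the observer is not almost globally input-to-state stable with respect to acceleration, however small the input bound.

Several ideas are borrowed. Lyapunov cross terms are standard and appear in [1]. Energy pumping comes from pendulum swing-up [10], and the treatment of unstable equilibria follows the idea of [9]. Theorem 3(b) uses the mechanism of sideband lock [11] and autoresonance [12], which Sultanov [13] studied for planar oscillators under decaying chirps. On $\mathbb{SO}(3)$ the spin axis must also be confined, and this is done by a curvature argument.

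Section II fixes notation. Section III derives the error dynamics and three lemmas. Section IV proves the theorems, Section V evaluates them for the gains of [1], and Section VI concludes.

## II. Preliminaries and Math Notation

We write $[y]_\times z=y\times z$, and $\Pi_n=\mathbf I-nn^\top$ for a unit vector $n$. The rotation angle of $E\in\mathbb{SO}(3)$ is $\angle E$. The gradient of a function $U$ on $\mathbb{SO}(3)$ is defined by $\dot U=\zeta^\top\nabla U$ along $\dot E=E[\zeta]_\times$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on the magnetic dip. They may change from line to line. The relation $A\asymp B$ means $cB\le A\le CB$.

The mean over a phase $\Phi\in[0,2\pi]$ is $\langle\cdot\rangle$. We use second-order averaging [14] in the following form. Let $\dot X=f_0(X,\Phi)+\nu^{-1}f_1(X,\Phi)+O(\nu^{-2})$ and $\dot\Phi=\nu$, with $f_0,f_1$ smooth and periodic. Let $h_1$ be the zero-mean primitive in $\Phi$ of $f_0-\langle f_0\rangle$. For a suitable smooth periodic $h_2$, the substitution $X=\bar X+\nu^{-1}h_1+\nu^{-2}h_2$ gives, on compact sets,

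$$\dot{\bar X}=\langle f_0\rangle+\nu^{-1}\langle f_1+(\partial_Xf_0)h_1\rangle+O(\nu^{-2}).\tag{1}$$

## III. UWB, IMU, and Accelerated Navigation

The vehicle obeys $\dot R=R[\Omega]_\times$ and $\dot P=V$. Let $g>0$ be the magnitude of gravity, $r_1$ the upward unit vector, and $r_2$ the unit magnetic direction. Put $r_3=r_1\times r_2/\|r_1\times r_2\|$ and $w=r_1\times r_3$.

The UWB system supplies $P$. The IMU supplies $\Omega_m=\Omega+b_\Omega$ with $b_\Omega$ constant, $a_m=R^\top(\dot V+gr_1)$, and $v_2=R^\top r_2$. Let $v_1$ and $v_3$ be the normalizations of $a_m$ and $v_1\times v_2$. With $k=k_\Omega$ and $\gamma=\gamma_\Omega$, the observer of [1, Theorem 1] is

$$\begin{aligned}
\dot{\hat R}&=\hat R[\Omega_m-\hat b_\Omega+k\sigma]_\times, & \dot{\hat b}_\Omega&=-\gamma\sigma,\qquad \sigma=\tfrac12\textstyle\sum_iv_i\times\hat R^\top r_i,\\
\dot{\hat P}&=\hat V+k_v(P-\hat P), & \dot{\hat V}&=\hat Ra_m-gr_1+k_a(P-\hat P).
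\end{aligned}\tag{2}$$

The optional accelerometer compensation of [1] does not alter the first line, so it removes none of the failures below.

**Assumption 1.** All gains are positive and $0<|r_1^\top r_2|<1$. The signals $\Omega$ and $x=\dot V/g$ are piecewise continuous, with $\|\Omega\|\le W$ and $\|x\|\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0=\frac12\|r_1\times r_2\|$.

Such a motion is called *admissible*. The bound $\varepsilon_0$ keeps $v_3$ well defined. As in [1], the model is kinematic, so rotation and translation can be chosen independently. Throughout,

$$\ell=k+\sqrt\gamma,\qquad\Lambda=\ell+W.$$

Define $E=\hat RR^\top$, $\tilde b_\Omega=b_\Omega-\hat b_\Omega$, $\beta=R\tilde b_\Omega$, and $\omega=R\Omega$. The vectors $u_i=Rv_i$ are smooth functions of $x$ alone and equal $r_i$ at $x=0$. From (2),

$$\dot E=E[\beta+k\tau]_\times,\qquad\dot\beta=\omega\times\beta+\gamma\tau,\tag{3}$$

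where

$$\tau=\tfrac12\textstyle\sum_iu_i\times E^\top r_i=-\nabla U,\qquad U(E,x)=\tfrac12\sum_i(1-r_i^\top Eu_i).$$

The position and velocity errors obey a Hurwitz linear system driven by $(\mathbf I-E)(\dot V+gr_1)$. Hence they are always bounded, and they tend to zero when $E\to\mathbf I$.

Let $U_0,\tau_0$ be the values at $x=0$, and put $d=\tau-\tau_0=O(\|x\|)$. The energy $H=U_0+\|\beta\|^2/(2\gamma)$ satisfies

$$\dot H=\beta^\top d-k\tau_0^\top\tau.\tag{4}$$

The matrix $M=\sum_ir_ir_i^\top$ has the eigenvalues $1$ and $1\pm r_1^\top r_2$, which we order as $\lambda_1>\lambda_2>\lambda_3>0$. On unit quaternions, $U_0$ is a quadratic form with the four distinct eigenvalues $0$ and $3-\lambda_i$. It therefore has four critical points, all nondegenerate: the minimum $\mathbf I$, and three half-turns at which the Hessian has a negative eigenvalue. Also $U_0\asymp(\angle E)^2$.

Fix a smooth $Z:\mathbb{SO}(3)\to\mathbb R^3$ with $Z(E_*e^{[y]_\times})=y$ near each critical point $E_*$. Define $D(E)$ by $\dot Z=D\zeta$ along $\dot E=E[\zeta]_\times$. Nondegeneracy gives

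$$\|Z\|+\|D-\mathbf I\|\le C\|\tau_0\|.\tag{5}$$

**Lemma 1 (dissipation).** There are constants $c_1,C_1$ with the following properties.

(i) Let $\delta=c_1k/(\Lambda+B)^2$ and $L=H-\delta Z^\top\beta$. Then $|L-H|\le H/2$, and while $\|\beta\|\le B$,

$$\dot L\le-\tfrac k2\|\tau_0\|^2-\tfrac\delta4\|\beta\|^2+C\|x\|^2/\delta.\tag{6}$$

(ii) Let $H_1=H-c_1kZ^\top\beta/\|\beta\|^2$. While $\|\beta\|\ge C_1\Lambda$,

$$\frac{\|\beta\|^2}{4\gamma}\le H_1\le\frac{\|\beta\|^2}{\gamma},\qquad\dot H_1\le-ck+C\|x\|\,\|\beta\|.\tag{7}$$

*Proof.* (i) By (3), (5), and Young's inequality,

$$\begin{aligned}\tfrac d{dt}Z^\top\beta&=\beta^\top D(\beta+k\tau)+Z^\top(\omega\times\beta+\gamma\tau)\\&\ge\tfrac12\|\beta\|^2-C(\Lambda+B)^2(\|\tau_0\|^2+\|x\|^2).\end{aligned}$$

By (4), $\dot H\le-\frac34k\|\tau_0\|^2+Ck\|x\|^2+C\|x\|\|\beta\|$. For small $c_1$ these give (6), since $k\le1/\delta$. Moreover, $|L-H|\le C\delta\sqrt\gamma H\le Cc_1H$.

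(ii) Put $n=\beta/\|\beta\|$. Since $\|\dot\beta\|\le W\|\beta\|+C\gamma$, for large $C_1$ one has

$$\frac d{dt}\frac{Z^\top\beta}{\|\beta\|^2}=n^\top Dn+O\Big(\frac\Lambda{\|\beta\|}\Big)\ge\frac14-C\|\tau_0\|^2.$$

Combining this with (4), for small $c_1$, bounds $\dot H_1$. The bounds on $H_1$ follow from $H_1=\|\beta\|^2/(2\gamma)+O(1)$ and $\|\beta\|^2/\gamma\ge C_1^2$. ∎

All the constructions accelerate along $w$. In that case $u_2=r_2$ and $u_3=r_3$, so

$$U=U_0-\tfrac12r_1^\top Ex+O(\|x\|^2),\qquad d=\tfrac12x\times E^\top r_1+O(\|x\|^2).\tag{8}$$

The next lemma uses the vehicle's rotation to lead $E$ around a closed loop, while a small acceleration does more work than the observer dissipates.

**Lemma 2 (stroke).** There is $C_0\ge1$ such that the following holds for $\nu\ge C_0\ell$ and $0<\rho\le2\nu$. Some motion of duration at most $5\pi/\nu$, with $x$ parallel to $w$, takes $(E,\beta)=(\mathbf I,\rho r_3)$ to $(\mathbf I,\rho_+r_3)$ with $\rho_+>0$, and satisfies

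$$\|x\|\le\frac{C_0k\rho}{\nu^2},\qquad\|\omega\|\le C_0\nu,\qquad\rho_+^2\ge\rho^2+\frac{\gamma k\rho^2}{\nu^3}.\tag{9}$$

If $\rho=2\nu$, then $\omega=0$. The increment of $w^\top V$ can be any number of modulus at most $gk\rho/\nu^3$. If it is zero, a vehicle starting at rest returns to its starting point.

*Proof.* Put $\alpha=\rho/\nu$ and $\kappa=\ell/\nu$. Choose unit vectors with $j_1+j_2=\alpha r_3$, and let $\Gamma(s)=e^{s[j_1]_\times}e^{s[j_2]_\times}$. This curve has period $2\pi$, and $\Gamma'=\Gamma[\zeta]_\times$ with $\zeta(s)=\alpha e^{-s[j_2]_\times}r_3$.

Let $\psi=r_1^\top\Gamma w/\alpha$. Then $\psi'=\zeta^\top(w\times\Gamma^\top r_1)/\alpha$ is a zero-mean trigonometric polynomial of degree at most two, with $|\psi'|\le1=\psi'(0)$. Its two cosine coefficients sum to one, so $\int_0^{2\pi}\psi'^2\ge\pi/2$. Define

$$f=\psi'-\cos3s+\varsigma_1\sin3s+\varsigma_2(1-\cos3s),\qquad|\varsigma_2|\le1,$$

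with $\varsigma_1$ chosen so that $\int_0^{2\pi}sf\,ds=0$ when $\varsigma_2=0$. Then $f$ and $f'$ are uniformly bounded, $f(0)=f(2\pi)=0$, and $\int_0^{2\pi}f\psi'\ge\pi/2$.

Set $x=\eta f(\nu t)w$ on $[0,2\pi/\nu]$ and $x=0$ afterwards, where $\eta=Nk\alpha/\nu$. We fix $N$ large and then require $N\kappa$ to be small. In particular $\eta\le\alpha$, and the implicit constants below do not depend on $N$. The velocity increment is $2\pi\varsigma_2g\eta/\nu$. Together with the choice of $\varsigma_1$, this proves the last two assertions.

Put $E=\Gamma(s)$ and $\beta=\dot s\,\zeta(s)-k\tau$, where $(s,\varrho)$ starts at $(0,\rho)$ and solves

$$\|\dot s\,\zeta-k\tau\|=\varrho,\quad\dot s>0,\qquad\varrho\dot\varrho=\gamma\beta^\top\tau.$$

The loop has length $2\pi\alpha$, so $\tau=O(\alpha)$. For $t\le5\pi/\nu$ it follows that $\varrho=\rho(1+O(\kappa))$, that the positive root $\dot s$ is unique, and that $\dot s=\nu(1+O(\kappa))$. Stop at $s=4\pi$. The pulse is then over, $E=\mathbf I$, and $\beta$ is a positive multiple of $r_3$.

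The first equation of (3) holds by construction. Since $\beta^\top(\dot\beta-\gamma\tau)=0$, the second holds with

$$\omega=\beta\times(\dot\beta-\gamma\tau)/\|\beta\|^2.$$

In $\dot\beta=\ddot s\zeta+\dot s^2\zeta'-k\dot\tau$ the last two terms are $O(\nu\rho)$, and so is $\gamma\tau$. Taking the inner product with $\beta$ and using $\beta^\top\zeta\ge\rho\alpha/2$ gives the same bound for $\ddot s\zeta$. Hence $\omega=O(\nu)$. If $\alpha=2$, then $j_1=j_2=r_3$, both $\tau$ and $\beta$ are parallel to $r_3$, and $\omega=0$.

Finally, $\beta=\nu\zeta(\nu t)+O(\kappa\rho)$ and $E=\Gamma(\nu t)+O(\kappa)$. By (4) and (8), the energy increases by at least

$$\tfrac\pi4\alpha\eta-C\alpha\eta(\kappa+\eta)-Ck\alpha^2/\nu\ \ge\ k\alpha^2/\nu.$$

This gives (9). ∎

When $\omega=0$ and $x=\xi w$, the *planar* states $E=e^{\theta[r_3]_\times}$, $\beta=\rho r_3$ form an invariant set. Identifying $\tau$ and $d$ with their components along $r_3$, one has

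$$\dot\theta=\rho+k\tau,\qquad\dot\rho=\gamma\tau,\qquad\tau=-\cos\tfrac\phi2\,\sin\big(\theta-\tfrac\phi2\big),\qquad\phi=\arctan\xi.\tag{10}$$

The linearization at the origin is controllable. Thus arbitrarily small inputs reach a neighborhood of the origin.

**Lemma 3 (swing-up).** For each $K\ge1$ there is $C_K\ge1$ with the following property. If $\sqrt\gamma\ge C_Kk$ and $0<h\le K$, then an input with $|\xi|\le C_Kkh/\sqrt\gamma$ takes (10) from the origin to $H=h^2$.

*Proof.* Use the time $\sqrt\gamma\,t$, and put $b=\rho/\sqrt\gamma$, $\kappa=k/\sqrt\gamma$, and $y=b\cos\theta$. Apply $\xi=N\kappa y$, with $N$ large and then $N\kappa$ small, both in terms of $K$. On $\{H\le K^2\}$ one has $|b|\le|y|+2K|\sin\theta|$. Since $d=\frac12\xi\cos\theta+O(\xi^2)$, also $bd\ge N\kappa y^2/4$ and $|d|\le|y|$. The function $L_1=H-2\kappa b\sin\theta\ge H/2$ therefore satisfies

$$L_1'=bd+\kappa\sin^2\theta-\kappa d\sin\theta-2\kappa yb-2\kappa^2y\tau\ge\tfrac\kappa2(y^2+\sin^2\theta).$$

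By LaSalle's principle, a nonzero solution that stays in $\{H<h^2\}$ converges to the hyperbolic saddle $(\pi,0)$, whose basin is null. Use a small preliminary input to reach a nonzero point outside that basin. The feedback then reaches $H=h^2$ with $|\xi|\le2N\kappa h$. ∎

## IV. Acceleration Limits of the Deterministic Observer

Assumption 1 is in force throughout this section.

**Theorem 1.** Let $\Theta$ be the supremum of $\angle E(t)$ over all times and admissible motions, with $\hat R(0)=R(0)$ and $\hat b_\Omega(0)=b_\Omega$. Then

$$\Theta\asymp\min\Big\{1,\ \varepsilon\,\frac{(k+\sqrt\gamma+W)^2}{k(k+\sqrt\gamma)}\Big\}.\tag{11}$$

*Proof.* For the upper bound we may assume that $\varepsilon\Lambda^2/(k\ell)$ is small. Apply Lemma 1(i) with $B=\Lambda$, so that $\delta\asymp k/\Lambda^2$ and $\delta\gamma\le k$. While $\angle E\le1$ and $\|\beta\|\le\Lambda$, one has $\|\tau_0\|^2\ge cU_0$, and hence $\dot L\le-c\delta\gamma L+C\varepsilon^2/\delta$. This gives

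$$\|\beta\|\le C\varepsilon/\delta,\qquad\angle E\le C\varepsilon/(\delta\sqrt\gamma).$$

Then $\dot U_0\le-\|\tau_0\|(k\|\tau_0\|-C\varepsilon/\delta)$, so also $\angle E\le C\varepsilon/(\delta k)$. Thus $\angle E+\|\beta\|/\ell\le C\varepsilon\Lambda^2/(k\ell)<1$, and the solution never leaves the assumed region.

For the lower bound, release (10) with $\xi=0$ from a state with bias $\rho$. If $|\theta|\le\theta_0<1$ for a time $1/\ell$, integration gives

$$2\theta_0\ge|\rho|/\ell-\theta_0\big(k/\ell+\gamma/(2\ell^2)\big)\ge|\rho|/\ell-\theta_0.$$

Hence every reachable planar state yields

$$\Theta\ge\min\{1,|\rho|/(3\ell)\}.\tag{12}$$

Fix $K=4C_0+9$ and consider three cases.

*Case 1: $W\ge C_0^2\ell$.* Take $\nu=W/C_0\asymp\Lambda$. Reach $(\mathbf I,\rho r_3)$ with some small $\rho>0$ and repeat Lemma 2. The strokes are admissible, and $\rho$ grows geometrically, until it exceeds $\min\{2\nu,\varepsilon\nu^2/(C_0k)\}$. Now use (12).

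*Case 2: $W<C_0^2\ell$ and $\sqrt\gamma\ge C_Kk$.* Here $\Lambda\asymp\ell\asymp\sqrt\gamma$. Apply Lemma 3 with $h=\min\{K,\varepsilon\sqrt\gamma/(C_Kk)\}$. At the end, either $\angle E\ge h$ or $|\rho|\ge h\sqrt\gamma$. In the second event use (12).

*Case 3: otherwise.* Here $\Lambda\asymp\ell\asymp k$. With the constant input $\xi=\varepsilon$, system (10) is a damped pendulum, and $\theta\to\frac12\arctan\varepsilon\asymp\varepsilon$. ∎

### A. Divergence of the Bias Estimate

**Theorem 2.** There are constants $c,C$ such that the following hold for every $B\ge0$.

(a) If $\varepsilon\le ck/(\Lambda+B)$ and $\|\tilde b_\Omega(0)\|\le B$, then $\|\tilde b_\Omega(t)\|\le C(\Lambda+B)$ for all times, initial attitudes, and admissible motions.

(b) If $Ck/(\Lambda+B)\le\varepsilon\le\varepsilon_0$, there are an admissible motion and an initial estimate with $\hat R(0)=R(0)$ and $\|\tilde b_\Omega(0)\|\le B$ for which $\|\tilde b_\Omega\|\to\infty$. The vehicle stops rotating after a finite time, its position converges, and its acceleration decays at least as fast as a multiple of $t^{-1/2}$.

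(c) If $Ck/\Lambda\le\varepsilon\le\varepsilon_0$, there is one admissible motion with bounded position along which $\tilde b_\Omega$ is unbounded for almost every initial estimate.

*Proof.* (a) Let $\rho_0=C_1\Lambda+B$. By (7), $H_1$ does not increase while $\rho_0\le\|\beta\|\le3\rho_0$. Crossing this shell outward would raise $H_1$ from at most $\rho_0^2/\gamma$ to at least $9\rho_0^2/(4\gamma)$, which is impossible.

(b) We first reach a state $(\mathbf I,\rho r_3)$ with

$$\rho\ge2C_0\ell,\qquad\rho\ge c(\Lambda+B).\tag{13}$$

If $B\ge2C_0\Lambda$, start there with $\rho=B$. Otherwise $\Lambda+B\asymp\Lambda$, and we start from zero error and use the cases of Theorem 1.

For large $C$, Case 3 is excluded because $\varepsilon\le\frac12$. Case 1 reaches $\rho>2W/C_0$, which gives (13). Case 2 reaches $H=K^2$, so $|\rho|\ge K\sqrt\gamma$. With $\xi=0$, the angle then passes a multiple of $2\pi$ within time $1/\sqrt\gamma$, while $|\rho|\ge(K-1)\sqrt\gamma$. Since (10) is odd in $(\theta,\rho,\xi)$, we can make $\rho$ positive, and (13) follows.

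Now repeat Lemma 2 forever, with $\nu=\rho/2$ at each stroke. Then $\omega=0$ and $\|x\|\le4C_0k/\rho\le\varepsilon$. A stroke lasts at most $5\pi/\nu$ and raises $\rho^2$ by at least $4\gamma k/\nu$. Hence $\rho\to\infty$, and $\rho^2$ grows at least linearly in time. This proves the decay of $x$.

By (3), $\rho$ grows at most linearly, so the strokes fill the time axis. The available velocity increments sum to at least a multiple of $\int dt/\rho=\infty$. Finitely many strokes can therefore cancel the velocity acquired since starting from rest. Every later stroke returns the vehicle to the same point, with excursions tending to zero.

(c) Take the motion in (b) with $B=0$. Truncate it when the vehicle is at rest and $\|\beta\|>j$, and append a gentle return to rest at the starting point. Call this the $j$th attempt. All attempts lie in one bounded region. They can be replayed from any true attitude, because (3) depends only on $(\omega,x)$. By continuity, the $j$th attempt produces $\|\beta\|>j$ from a neighborhood $\mathcal O_j$ of $(\mathbf I,0)$.

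Fix a probability measure on the initial errors that is equivalent to volume. Finite-time flows preserve null sets, and at rest almost every solution converges to $(\mathbf I,0)$. The latter follows from Theorem 3(a), whose proof uses only part (a) above. We can thus rest before the $j$th attempt until the state lies in $\mathcal O_j$ with probability at least $1-2^{-j}$. The Borel–Cantelli lemma completes the proof. ∎

### B. The Critical Decay Rate

**Theorem 3.**

(a) There is $c>0$ such that, along every admissible motion with

$$\limsup_{t\to\infty}\sqrt t\,\|\dot V(t)\|\le c\,g\sqrt{k/\gamma},$$

all errors of (2) tend to zero for almost every initial estimate.

(b) For every $a<1/2$ and $A>0$, there is an admissible motion with $\Omega=0$, $\|\dot V\|\le A(1+t)^{-a}$, $V\to0$, and convergent position, along which $\|\tilde b_\Omega\|\to\infty$ for a nonempty open set of initial estimates.

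*Proof of (a).* For large $t$ and $\|\beta\|\ge C_1\Lambda$, (7) and Young's inequality give

$$\dot H_1\le-ck+C\gamma t\|x\|^2+H_1/t.$$

If the constant in the hypothesis is small, then $\frac d{dt}(H_1/t)\le-ck/(2t)$. Since $H_1>0$, the solution visits $\|\beta\|\le C_1\Lambda$ at arbitrarily late times. As $x\to0$, Theorem 2(a) applies from one of these times. Hence $\beta$ is bounded and (6) holds for some $B$.

The function $\mathcal N=\|\tau_0\|^2+\|\beta\|^2$ vanishes only at the four equilibria. By (6), each level of $L$ other than its values at these points eventually cannot be crossed upward. Thus $L$ converges, and (6) gives $\int_t^{t+1}\mathcal N\to0$. Since $\mathcal N$ is Lipschitz in time, the solution converges to an equilibrium.

Near an undesired equilibrium, write $E=E_*e^{[y]_\times}$ and let $J$ be the Hessian of $U_0$. The linearization is $\dot y=\beta-kJy$, $\dot\beta=\omega\times\beta-\gamma Jy$. For small $\delta'>0$, the form

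$$Q=\tfrac12y^\top Jy+\|\beta\|^2/(2\gamma)-\delta'y^\top\beta$$

has a uniformly negative definite derivative along this system. The same is true along the difference $e$ of two solutions of (3) that stay in a small closed ball about the equilibrium after a large integer time $j$. If $Q(e(j))<0$, then $Q(e)\to-\infty$, which is impossible.

The closed set of states at time $j$ whose solutions stay in the ball therefore meets every line parallel to a fixed negative direction of $Q$ at most once. By Fubini's theorem it is null. Pulling back to time zero and taking the union over $j$ proves (a). ∎

*Proof of (b).* In this proof constants may depend on the gains and on $a$, but not on the large starting time $t_0$. After increasing $a$, we may assume $2/5<a<1/2$ and disregard $A$. Put

$$\eta=t^{-a},\qquad\nu=t^{(2-a)/3},\qquad\mu=\dot\nu/\gamma,\qquad\dot\Phi=\nu.$$

Let $x=\eta\cos\Phi\;w$ for $t\ge t_0$, and $x=0$ before. With $V=-g\int_t^\infty x$, integration by parts shows that $V\to0$ and $P$ converges. The exponents give

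$$\nu^{-1}=o(\mu),\quad\mu=o(\eta),\quad\eta^{3/2}+\mu^2/\eta+t^{-1}=O(\nu^{-1}),\quad\textstyle\int^\infty\nu^{-2}dt<\infty.\tag{14}$$

We show that $\|\beta\|$ locks onto $\nu$.

*Step 1: averaging.* Let $n=\beta/\|\beta\|$, $\Delta=\|\beta\|-\nu$, and $F=Ee^{-\Phi[n]_\times}$. Writing $\dot F=F[\zeta]_\times$, (3) becomes

$$\zeta=\Delta n+ke^{\Phi[n]_\times}\tau+O(\|\dot n\|),\qquad\dot\Delta=\gamma(n^\top\tau-\mu),\qquad\dot n=\frac{\gamma\,\Pi_n\tau}{\nu+\Delta}.$$

Put $p=Fn$. By (8), the averaged potential is

$$\bar U(F,n,\eta)=\langle U\rangle=\tfrac32-\tfrac12p^\top Mn-\tfrac\eta4r_1^\top F\Pi_nw+O(\eta^2).\tag{15}$$

Let $\bar\tau=\langle e^{\Phi[n]_\times}\tau\rangle=-\nabla_F\bar U$. Varying $n$ by $v\times n$ varies $E$ by $E[e^{-\Phi[n]_\times}v-v]_\times$, and hence $\langle\tau\rangle=\bar\tau+n\times\nabla_n\bar U$.

Apply (1) in local coordinates. Here $h_1$ has no $n$-component and does not depend on $\Delta$, so the time dependence of $\eta$ and $\nu$ contributes only $O(\nu^{-2})$. Keeping the same names for the new variables, which differ from the old by $O(\nu^{-1})$, we obtain

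$$\begin{aligned}
\zeta&=\Delta n+k\bar\tau+O(\nu^{-1}),\\
\dot\Delta&=\gamma\big(n^\top\bar\tau-\mu+\nu^{-1}\Psi(F,n,\Delta,\eta)\big)+O(\nu^{-2}),\\
\dot n&=\gamma\nu^{-1}\big(\Pi_n\bar\tau+n\times\nabla_n\bar U\big)+O(\nu^{-2}),
\end{aligned}\tag{16}$$

with $\Psi$ smooth.

Let $z$ be a unit eigenvector of $M$ for $\lambda_1$. It bisects the acute angle between the lines of $r_1$ and $r_2$, so it is parallel to neither $r_1$ nor $w$. For $n$ near $z$, put

$$p_*=Mn/\|Mn\|,\qquad m(n)=\tfrac14\|\Pi_nw\|\,\|\Pi_{p_*}r_1\|>0.$$

Let $F_0(n)$ be the rotation taking $n$ to $p_*$ and the direction of $\Pi_nw$ to that of $\Pi_{p_*}r_1$. Use the coordinates $F=e^{[q]_\times}F_0(n)e^{\chi[n]_\times}$, where $q\perp p_*$ is expressed in a smooth orthonormal frame. Then (15) becomes

$$G(q,\chi,n,\eta)=\tfrac32-\tfrac12\|Mn\|\cos\|q\|-\eta m(n)\cos\chi+O(\eta\|q\|+\eta^2).\tag{17}$$

The derivatives of the remainder in $\chi$ and $n$ obey the same bound. We work as long as

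$$\|q\|,\ |\chi|,\ \|n-z\|\le\delta_0,\qquad|\Delta|\le\sqrt\eta,\tag{18}$$

for a small fixed $\delta_0$, and show that these bounds are never attained.

*Step 2: transverse attitude.* Let $y=F\Pi_n\bar\tau$. By (15), $y=\frac12p\times Mn+\eta\,y_1(F,n,\eta)$ with $y_1$ smooth, and $n^\top\bar\tau=O(\eta)$. By (16), $\dot p=k\,y\times p+O(\nu^{-1})$ and $\dot F=O(\|y\|+\sqrt\eta)$. Since $y\perp p$ and $p^\top Mn\ge c$, (14) gives

$$y^\top\dot y\le-c\|y\|^2+C\|y\|/\nu.$$

If $\|y\|<1/\nu$ at $t_0$, it follows that

$$y=O(\nu^{-1}),\qquad q=O(\eta),\qquad\dot q=O(\nu^{-1}).\tag{19}$$

*Step 3: phase lock.* By (17) and (19), $n^\top\bar\tau=-\eta m\sin\chi+O(\eta^2)$ and $n^\top\zeta=\dot\chi+O(\nu^{-1})$. Let $\Psi_0(\chi,n)$ be the value of $\Psi$ at $q=0$, $\Delta=0$, $\eta=0$. Define

$$Y=\Delta+k\mu,\qquad S(\chi,t)=m(n(t))\sin\chi+\frac\mu\eta-\frac{\Psi_0(\chi,n(t))}{\nu\eta}.$$

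Then (14) and (16) yield

$$\dot\chi=Y-k\eta S+O(\nu^{-1}),\qquad\dot Y=-\gamma\eta S+O(\sqrt\eta/\nu).$$

Here $\partial_\chi S\asymp1$ and $\partial_tS=O(\nu^{-1})$. Thus $S$ has a unique zero $\chi_*=O(\mu/\eta)$, and $\dot\chi_*=O(\nu^{-1})$. For a small fixed $c_2>0$, let

$$\mathcal E=\frac{Y^2}{2\gamma\eta}+\int_{\chi_*}^\chi S(s,t)\,ds-c_2Y(\chi-\chi_*)\ \asymp\ \frac{Y^2}\eta+(\chi-\chi_*)^2.$$

On differentiating, the terms $\pm YS$ cancel and leave

$$\begin{aligned}\dot{\mathcal E}&=-k\eta S^2-c_2Y^2+c_2\eta S\big(kY+\gamma(\chi-\chi_*)\big)+O\big(\sqrt{\mathcal E}/\nu+\mathcal E/t\big)\\&\le-c\eta\mathcal E+C\sqrt{\mathcal E}/\nu.\end{aligned}$$

If $\sqrt{\mathcal E}<1/(\nu\eta)$ at $t_0$, comparison gives $\sqrt{\mathcal E}=O(1/(\nu\eta))$. Together with (19), this shows

$$\chi=O(\mu/\eta),\qquad\Delta=o(\sqrt\eta),\qquad\bar\tau=\mu n+O(\nu^{-1}).\tag{20}$$

*Step 4: the spin axis.* Define the one-form $\vartheta=n^\top\zeta_0$, where $F_0^\top dF_0=[\zeta_0]_\times$, and identify it with a tangent vector field. Varying $n$ in the factor $e^{\chi[n]_\times}$ produces no component along $n$. The chain rule, (19), and (20) therefore give $\nabla_n\bar U=\nabla_nG+\mu\vartheta+O(\nu^{-1})$. Since $\eta^2+\eta\chi^2=O(\nu^{-1})$, (16) and (17) imply

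$$\dot n=\frac\gamma\nu\,n\times\Big(\nabla\big(-\tfrac12\|Mn\|-\eta m\big)+\mu\vartheta\Big)+O(\nu^{-2}).\tag{21}$$

The term containing $\vartheta$ has size $1/t$ and is not integrable, so its sign matters. Take a positively oriented orthonormal frame $(e_1,e_2,n)$, and let $f_i=F_0e_i$. Then $\vartheta=f_2^\top df_1-e_2^\top de_1$. On the unit sphere, $d(e_2^\top de_1)=-\mathcal A$, where $\mathcal A$ is the area form. Hence

$$d\vartheta=(1-\det Dp_*)\,\mathcal A,\qquad\det Dp_*(z)=\lambda_2\lambda_3/\lambda_1^2<1.$$

The Poincaré lemma, with the radial homotopy centered at $z$, gives $\vartheta=\nabla\varphi+h(n)\,z\times n$ with $\varphi$ smooth and $h>0$ near $z$. With $\mathcal V=-\frac12\|Mn\|-\eta m+\mu\varphi$, equation (21) reads

$$\dot n=\frac\gamma\nu\,n\times\nabla\mathcal V+\frac{\dot\nu}\nu\,h\,\Pi_nz+O(\nu^{-2}).$$

The first term is orthogonal to $\nabla\mathcal V$. For the second,

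$$(\Pi_nz)^\top\nabla\|Mn\|=\frac{z^\top n}{\|Mn\|}\big(\lambda_1^2-\|Mn\|^2\big)\ge0.$$

Therefore $\dot{\mathcal V}\le C(\nu^{-2}+\eta/t)$, which is integrable. It follows that $\|Mn(t)\|\ge\|Mn(t_0)\|-o(1)$ as $t_0\to\infty$, uniformly in $t$. Since $z$ is a strict local maximum of $\|Mn\|$, the condition $\|n-z\|<\eta$ at $t_0$ keeps $\|n-z\|<\delta_0/2$.

For large $t_0$, Steps 2–4 strictly improve every bound in (18). These bounds thus hold forever, and $\|\beta\|=\nu+o(1)\to\infty$.

The initial conditions imposed in Steps 2–4 define an open set. It is nonempty: take $n=z$, $\chi=\chi_*$, and $Y=0$, and solve $y=0$ for $q$ by the implicit function theorem. Its preimage at time zero is the required set. ∎

## V. Numerical Results

The figures here are evaluations of formulas, not simulations. The experiment in [1] uses $k=3$, $\gamma=0.1$, and the magnetic field $[-1.7,0,1.2]^\top$. Assumption 1 then permits $\varepsilon\le\varepsilon_0\approx0.408$. The scales in Theorems 1 and 2, without their dip-dependent constants, are as follows.

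| $W$ (rad/s) | 0 | 3 | 10 | 30 |
|---|---|---|---|---|
| Error amplification $\Lambda^2/(k\ell)$ | 1.1 | 4.0 | 17.8 | 111.6 |
| Divergence scale $k/\Lambda$ | 0.90 | 0.47 | 0.23 | 0.09 |

For an example with explicit constants, apply $\xi=0.3\,\mathrm{sign}(\cos\theta)$ to (10), starting from $\rho\ge20$ rad/s. One has $\frac d{dt}\rho^2/(2\gamma)=\tau\dot\theta-k\tau^2$. Over one revolution,

$$\oint\tau\,d\theta=2\sin(\arctan0.3)>0.574,\qquad\oint\tau^2d\theta\le\pi,\qquad\dot\theta\ge16.9.$$

The loss is at most $3\pi/16.9<0.558$, so every revolution gains a fixed amount and $\rho\to\infty$.

This initial error is far above any physical gyro bias. With these gains, divergence under small acceleration requires either a very poor initial estimate or fast rotation, as Theorem 2(a) shows. The results are therefore consistent with the successful experiment in [1].

## VI. Conclusion

The requirement that acceleration be small compared with gravity has been made quantitative for the observer of [1], under Assumption 1. After exact initialization, attitude accuracy is lost at accelerations of order $gk\ell/\Lambda^2$, and boundedness of the bias estimate is lost at order $gk/\Lambda$. Almost global convergence has the critical decay exponent $1/2$, which no tuning changes. The position error stays bounded in all these failures, so it need not reveal them.

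Projecting the bias estimate onto a known bounded set prevents divergence, and aided attitude loops [4], [5] avoid the approximation. Both change the observer. The best constants, and the corresponding limits under a specific vehicle's actuation constraints, are not determined here.
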